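# On Verifying Best-Response Learning with Inaccurate Policy Types

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must work with unfamiliar agents can keep a posterior over a library of hypothesised policies, or types, and play best responses to it. If the types are inaccurate, the posterior need not converge and the task may never be completed. Albrecht and Ramamoorthy (2014) proposed to test libraries by model checking. We observe that the exact test is undecidable, and prove that a robust test can be carried out for any number of types. We assume a finite game, finite-state types with full support, discounted planning, and the standard Bayesian posterior. The *tolerance* of a library is the average rate of error in the log-likelihoods that the agent can absorb while still finishing in bounded expected time. We approximate it to any precision in exponential time, up to an arbitrarily small change in the permitted planning error, and do the same for guaranteed average payoffs. The main tool is a cut-off theorem, which reduces the unbounded space of log-odds to one finite linear programme. For Boltzmann action selection in games with sufficiently varied evidence, the same theorem shows that the tail exponent of the completion time is computable for the error-free process.

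## 1 INTRODUCTION

In human-machine interaction and ad hoc teamwork, an agent has to act before it knows how its partners behave. A common remedy is to supply a library of hypothesised types. The agent weighs the types by how well they explain the observed actions and plans against the resulting posterior. Harsanyi-Bellman Ad Hoc Coordination (HBA) is a general formulation of this method (Albrecht and Ramamoorthy, 2013).

In practice, the library is wrong. Albrecht and Ramamoorthy (2014) asked how wrong it may be before HBA fails at its task. They formulated several termination guarantees and showed that the strongest follows from a probabilistic bisimulation with a fully informed agent. They then suggested that users verify their libraries with a model checker.

The obstacle is that the state of HBA includes its posterior. Even in a finite game, the log-odds of $K$ types range over an unbounded space of dimension $K-1$. A type with negligible probability cannot be discarded, because it may recover, and the time it needs depends on how far behind it is. The lead may pass between wrong types at ever longer intervals. In fact, log-odds can serve as counters, which makes the exact test undecidable with three types (Theorem 1).

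This paper shows that verification becomes possible when the guarantee is required to survive small errors. We consider finite games, finite-state types with full support, discounted planning, and the product posterior. The user describes the possible true behaviours by finitely many action distributions per state. These need not resemble any type in the library.

Our central result is a cut-off theorem (Theorem 2). Up to any prescribed loss of precision, a Lipschitz certificate of good behaviour exists on the whole space of log-odds if and only if one of bounded size exists on an explicit bounded region.

We draw two consequences. Firstly, suppose an adversary can perturb the log-likelihoods at a cost and can choose among nearly optimal actions. We approximate the least cost per step at which it can delay the task arbitrarily long in expectation, and likewise the average payoff that HBA can guarantee (Theorem 3 and Corollary 1). The lower and upper estimates refer to planning errors that differ by an arbitrarily small amount. Secondly, suppose HBA uses Boltzmann action selection against a fixed behaviour, and the evidence accumulated along cycles of the game is dense in the space of log-odds. Then no adversary is needed, and the exponential decay rate of the probability that the task is still unfinished is computable (Theorem 4). None of these results assumes that beliefs or actions converge.

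## 2 RELATED WORK

Albrecht and Ramamoorthy (2014) and Albrecht et al. (2016) give sufficient conditions for termination with inaccurate types. The conditions quantify over all histories, and neither work reduces them to a finite test.

Misspecified Bayesian learning has been studied since Berk (1966), and it can cycle when actions affect the data (Nyarko, 1991). Later work provides equilibrium concepts (Esponda and Pouzo, 2016), conditions for convergence (Fudenberg et al., 2021; Frick et al., 2023), and a differential inclusion that constrains action frequencies (Esponda et al., 2021). Dai et al. (2026) analyse misspecified posterior sampling, and Zhu and Han (2026) compute equilibria of misspecified decision processes. We instead seek an algorithm that bounds performance from both sides for an arbitrary finite library, including libraries for which learning never settles.

Multiple-environment MDPs (Raskin and Sankur, 2014; Bordais and Raskin, 2026) also involve finitely many hypotheses. There, one hypothesis is correct and the aim is to synthesise a controller. Here, the controller is given and every hypothesis may be false.

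Mathematically, our process is a random walk in an orthant whose law changes near the faces. Stability of such walks is classified in low dimensions (Fayolle et al., 1995) and is undecidable in general (Gamarnik, 2002). Theorem 1 uses the same counter-machine idea as the latter work. Our certificates are Foster-Lyapunov functions. Building such functions face by face, and smoothing them, is familiar from Fayolle et al. (1995) and Dupuis and Williams (1994). Splitting a function into a slow part and a corrector is the perturbed test function method of Evans (1989). Our contribution is a rescaling step whose losses remain summable over all scales.

The idea that perturbations can restore decidability appears in Fränzle (1999), Asarin and Bouajjani (2001), and Braverman et al. (2012). Our two-sided answers follow the $\delta$-complete procedures of Gao et al. (2012). These methods rely on a bounded or compact domain. Although the simplex of beliefs is compact, an additive perturbation of it would instantly revive a type that is arbitrarily far behind. Errors in log-likelihoods cannot do this cheaply, so we must work on the unbounded space.

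## 3 PRELIMINARIES

### 3.1 MODEL

We use a stochastic Bayesian game in which we control player $i$. Player $j$ stands for all other agents.

**Definition 1.** A *game* has a finite state set $S$, an initial state $s^0$, terminal states $\bar S\not\ni s^0$, finite action sets with $A=A_i\times A_j$, transition probabilities $T(s,a,s')$, and a payoff $u:S\times A\to[-1,1]$ for player $i$. It stops at the time $\tau\le\infty$ at which it enters $\bar S$. A *library* consists of types $\theta_1,\dots,\theta_K$ for player $j$, with $K\ge2$, and a positive prior.

States and actions are observed, and all numerical inputs are rational.

### 3.2 ASSUMPTIONS

**Assumption 1.** Type $\theta_k$ plays $a_j$ in state $s$ with a probability $\pi(s,a_j,\theta_k)>0$.

This includes types given by finite automata that read the history deterministically, since their states can be added to $S$.

**Assumption 2.** For each state $s$, we are given a finite nonempty set $\mathcal Q(s)$ of distributions on $A_j$. Player $j$ draws its action from a member of $\mathcal Q(s)$, which may be selected as a function of the history.

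Singleton sets describe any pure or mixed distribution over state-based true types. Larger sets let the user verify a library against a family of behaviours at once.

### 3.3 ALGORITHM

HBA uses the product posterior, that is, Bayes' rule. We record it by the *deficits* $x_k=\ln(\max_l b_l/b_k)$, where $b_k$ is the posterior probability of $\theta_k$. Thus $b_k(x)\propto e^{-x_k}$, and $x$ lies in
$$\mathbb D=\{x\in\mathbb R^K:\min_k x_k=0\}.$$
For $v\in\mathbb R^K$, put
$$\|v\|=\max_k v_k-\min_k v_k,\qquad x\oplus v=x+v-\min_k(x_k+v_k)\mathbf 1 .$$
This identifies $\mathbb D$ with the normed space $\mathbb R^K/\mathbb R\mathbf 1$. Observing $a_j$ in $s$ replaces $x$ by $x\oplus v$, where $v_k=-\ln\pi(s,a_j,\theta_k)$. We call $v$ the *evidence* and write $x^0$ for the deficits of the prior.

Let $x\wedge B$ denote the coordinatewise minimum with $B$. We use two elementary facts. For $x,x'\in\mathbb D$, the distance $\|x-x'\|$ lies between $\max_k|x_k-x'_k|$ and twice that number. If $\|v\|\le1$, the displacement $(x\oplus v)-x$ depends on $x$ only through $x\wedge1$.

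As in Albrecht and Ramamoorthy (2014), HBA holds the posterior fixed while planning. For a discount factor $\gamma<1$, it solves
$$E_s^{a_i}(x)=\sum_{k,a_j}b_k(x)\,\pi(s,a_j,\theta_k)\Big[u(s,a)+\gamma\sum_{s'\notin\bar S}T(s,a,s')\max_{a_i'}E_{s'}^{a_i'}(x)\Big]$$
and plays a maximising action. The usual contraction argument gives
$$|E_s^{a_i}(x)-E_s^{a_i}(x')|\le \|b(x)-b(x')\|_1/(1-\gamma)^2. \tag{1}$$
An action is *$\zeta$-optimal* if its value is within $\zeta$ of the maximum.

## 4 EXACT AND ROBUST GUARANTEES

### 4.1 EXACT GUARANTEES

Albrecht and Ramamoorthy (2014) reward only the completion of the task. They compare the *user process* $Y$, in which HBA uses the library, with the *ideal process* $X$, in which it knows the true types. A library is optimal if $Y$ meets every deadline with at least the probability that $X$ does. A standard simulation shows that this cannot be tested.

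**Theorem 1.** For libraries of three types satisfying Assumption 1, no algorithm distinguishes the following cases:

1. $\tau$ has the same geometric distribution in $X$ and $Y$.
2. $X$ terminates almost surely and $Y$ does not.

*Proof.* We reduce from the halting problem for two-counter machines started at zero (Minsky, 1967), where decrements occur only after nonzero tests. The states are the instructions, a terminal state, and an absorbing nonterminal dead state. Let $A_i=\{1,2\}$, $A_j=\{0,1,2\}$ and $\gamma=1/100$. The payoff is the probability of entering the terminal state. The true type always plays 0.

Consider an instruction state. If $a_j\ne0$, the game terminates when $a_i=a_j$ and otherwise enters the dead state. If $a_j=0$, it terminates with probability $1/2$ and otherwise proceeds as follows.

- An increment or decrement leads to the next instruction.
- A test takes its zero branch exactly when $a_i=2$.
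- The halting instruction repeats if $a_i=2$ and leads to the dead state if $a_i=1$.

Process $X$ avoids the dead state, so it terminates with probability $1/2$ in every step.

Take a uniform prior on $\theta_1,\theta_2,\theta_3$, and let counter $k\in\{1,2\}$ be $n_k=\log_2(b_3/b_k)$. To increment $n_k$, let $\theta_k$ play 0 with probability $1/4$ and the other types with probability $1/2$. To decrement it, exchange these values. Actions 1 and 2 share the remainder equally. The counters stay nonnegative, so $b_3\ge1/3$.

At a test of $n_k$, all types play 0 with probability $1/2$. The probabilities of actions 1 and 2 are $(3/8,1/8)$ under $\theta_3$, $(1/16,7/16)$ under $\theta_k$, and $(1/4,1/4)$ under the remaining type. The immediate advantage of action 2 is $(3b_k-2b_3)/8$. This is at least $1/24$ if $n_k=0$, and at most $-1/48$ otherwise. Future payoffs contribute at most $\gamma$, so $Y$ takes the correct branch.

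At the halting instruction, let all types use $(1/2,3/8,1/8)$, so that $Y$ plays 1. Case 2 holds if the machine halts, and case 1 holds otherwise. ∎

### 4.2 ROBUST GUARANTEES

The simulation requires the posterior to remain accurate forever. We now ask for guarantees that degrade gradually when it does not.

**Definition 2.** The *disturbed process with planning slack* $\zeta\ge0$ is run by an adversary that observes the history. In step $t$, the adversary

1. chooses an error $e^t\in\mathbb R^K$ and replaces $x$ by $x\oplus e^t$;
2. chooses a $\zeta$-optimal action for player $i$ and a member of $\mathcal Q(s^t)$.

Player $j$'s action and the next state are then drawn, and the evidence is added to $x$.

Errors persist in the posterior. They can represent rounding, misrecorded observations, or inaccurate probabilities in the types. The slack represents approximate planning.

**Definition 3.** A function $r:S\times A\to\mathbb R$ is *$\zeta$-safe* if
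$$\sup\ \mathbb E\sum_{t<\sigma}\big(r(s^t,a^t)-\|e^t\|\big)<\infty, \tag{2}$$
where the supremum is over all adversaries and bounded stopping times $\sigma\le\tau$. The *tolerance* $\varepsilon^*(\zeta)\in[0,\infty]$ is the supremum of the constants that are $\zeta$-safe.

Suppose that $\varepsilon$ is safe with supremum $C$, and that the errors in the first $n$ steps total at most $C'+\varepsilon'n$, where $\varepsilon'<\varepsilon$. Taking $\sigma=\min(\tau,n)$ and letting $n\to\infty$ gives
$$\mathbb E\tau\le (C+C')/(\varepsilon-\varepsilon').$$
Conversely, suppose that $\varepsilon>\varepsilon^*(\zeta)$. Adversaries that stop making errors at time $\sigma$ can then make $\mathbb E\tau$ arbitrarily large, with expected total error below $\varepsilon\,\mathbb E\tau$.

In a game without terminal states, Definition 3 also describes payoffs. Fix a price $\Lambda\ge1$. Safety of $(g-u)/\Lambda$ means that, at every bounded stopping time, HBA has earned in expectation at least $g$ per step, less $\Lambda$ per unit of error and a constant. We write $g^*(\zeta)$ for the supremum of such $g$.

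**Example 1.** The task is to match player $j$, who always plays L. Types $\theta_1$ and $\theta_2$ play L with probabilities $3/4$ and $1/4$, and R otherwise. HBA plays L whenever $\theta_1$ leads. Each step moves the log-odds towards $\theta_1$ by $\ln3$, and an adversary can stall the task only by cancelling this evidence. Hence $\varepsilon^*(0)=\ln3$.

In general, the evidence depends on the states that HBA visits, and these depend on the posterior. The next section deals with this feedback.

## 5 BOUNDING THE SPACE OF BELIEFS

### 5.1 METHODOLOGY OF ANALYSIS

We work with an abstraction in which types that are far behind have no influence on the current step. Their deficits are still tracked exactly.

**Definition 4.** An *evidence system* has a finite state set $S$, an additional terminal state $\dagger$, a bound $B\ge1$, and finitely many *moves*. A move $m$ has

- a source $s_m\in S$ and a reward $r_m\in[-1,1]$;
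- finitely many outcomes $o$, each with a probability $p_o>0$, a successor $s_o\in S\cup\{\dagger\}$, and evidence $v_o$ with $\|v_o\|\le1$;
- a guard $Z_m\subseteq\mathbb D$, such that membership of $x$ depends only on $x\wedge B$.

**Definition 5.** An *$(L,\beta)$-certificate* of *radius* $R\le\infty$ and *height* $C$ is a function $V:S\times\mathbb D\to[0,\infty)$ that is $L$-Lipschitz in $x$, has $V(s,0)\le C$ for all $s$, and satisfies
$$r_m+\sum_o p_oV(s_o,x\oplus v_o)\le V(s_m,x)+\beta \tag{3}$$
for all $m$ and all $x\in Z_m$ with $\|x\|\le R$. Here $\beta\ge0$, and every function of the state is taken to be zero at $\dagger$.

Section 6 shows that certificates of infinite radius characterise safety. To search for them, we must bound both the height and the radius.

We need two standard facts about end components (de Alfaro, 1997). An *end component* of a set of moves is a subset of $S$, together with some of those moves, that is closed under their outcomes and strongly connected. A move is *internal* if it belongs to a maximal end component. Let $p$ be the least outcome probability, and put $h=|S|p^{-|S|}$.

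**(E1)** Within a maximal end component, any state can be reached from any other in expected time at most $h$, using its moves.

**(E2)** There is $\psi:S\to[1,h+1]$ such that $\sum_op_o\psi(s_o)\le\psi(s_m)$ for every move in the set, with a margin of at least 1 if the move is not internal.

For (E1), follow shortest paths. For (E2), let $\psi-1$ be the maximal expected number of non-internal moves. Collapsing the maximal end components leaves no end component. Hence, with probability at least $p^{|S|}$, at most $|S|$ further non-internal moves occur, and so $\psi-1\le h$.

### 5.2 RESCALING A CERTIFICATE

The next lemma lowers the height of a certificate or extends its radius. Scaling all deficits by the same factor would disturb the guards. We therefore scale only those above the highest large gap in their sorted order.

**Lemma 1.** There is an absolute constant $c$ with the following property. Let $L\le2$, $\beta\le1$, $\lambda\ge cBh^2$, $R=\lambda^{4K}$ and $\xi=cK/\ln\lambda$. Suppose that $V$ is an $(L,\beta)$-certificate.

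(a) If $V$ has infinite radius and height $\lambda^4R$, there is an $(L+\xi,\beta+\xi)$-certificate of infinite radius and height $3\lambda^3R$.

(b) If $V$ has radius $R$ and height $C\le\lambda$, there is an $(L+\xi,\beta+\xi)$-certificate of radius $\lambda R/2$ and height $C$.

*Proof.* In case (a), put $\mu=1/\lambda$ and $\Omega=\mathbb D$. In case (b), put $\mu=\lambda$ and $\Omega=\{x:\|x\|\le\lambda R/2+1\}$. We construct the new certificate on $\Omega$.

Throughout, $O(\cdot)$ hides absolute constants, $\|v\|\le1$, and $I,J$ are proper subsets of $\{1,\dots,K\}$. The vector $x_I$ agrees with $x$ on $I$ and is zero elsewhere.

*Step 1: comparing states.* Let $\mathcal M_I$ contain the moves whose guard has a point with all $I$-coordinates at least $B$. Let $\psi_I$ be given by (E2) for this set. Choose one representative in each of its maximal end components. Write $s_I$ for the representative of $s$, or for $s$ itself if it is in no component.

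Suppose $z$ is supported on $I$ and has all $I$-coordinates at least $B$. In case (b), suppose also that $\|z\|\le R$. The guard of any $m\in\mathcal M_I$ contains a point that equals $z$ on $I$ and is at most $B$ elsewhere. Applying (3) at that point and using the Lipschitz bound gives
$$\sum_op_oV(s_o,z)\le V(s_m,z)+8B\qquad(m\in\mathcal M_I). \tag{4}$$
By (E1), applied in both directions,
$$|V(s,z)-V(s_I,z)|\le8Bh\le\lambda. \tag{5}$$

*Step 2: smoothing.* Let $U$ be uniform on $[0,1]^K$. Define
$$\phi(x)_k=x_k-U_k(x_k-B)_+/\lambda,\qquad \bar F(x)=\mathbb E\,F(\phi(x)).$$
The map $\phi$ preserves $x\wedge B$, increases no coordinate, and is 1-Lipschitz in each coordinate. The displacement caused by $v$ is the same at $x$ and at $\phi(x)$, so
$$\|\phi(x\oplus v)-(\phi(x)\oplus v)\|\le2\|v\|/\lambda. \tag{6}$$

If $t=x_k-B>0$, then $\phi(x)_k-B$ is uniform on $[(1-1/\lambda)t,\,t]$. For Lipschitz $F$, differentiating this average gives
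$$\partial_k\bar F=\frac{\lambda}{t}\Big(F_0-(1-1/\lambda)F_1-\bar F/\lambda\Big),$$
where $F_0$ and $F_1$ are the averages with $U_k$ fixed at 0 and 1. This has two consequences on a region where $x_k-B\ge t>0$.

**(S1)** If $|F|\le D$ on the points being averaged, then $|\partial_k\bar F|\le2\lambda D/t$.

**(S2)** If $F$ is $O(1)$-Lipschitz, then $\partial_k\bar F$ is $O(\lambda/t)$-Lipschitz.

For (S2), note that the bracket is $O(1)$-Lipschitz and that $\partial_k\bar F=O(1)$.

*Step 3: locating gaps.* Define
$$y_I(x)=\max\Big(\lambda^2,\max_{k\notin I}x_k\Big),\qquad z_I(x)=\min_{k\in I}x_k,\qquad z_\emptyset=\lambda^3R .$$
Let $\chi_I(x)$ be $\log_\lambda(z_I/y_I)-3$, clipped to $[0,1]$. Call $I$ a *cut* at $x$ if $z_I\ge\lambda^3y_I/2$. If $\chi_I(x)>0$, then $I$ is a cut at both $x$ and $x\oplus v$. Sets with $z_I>y_I$ are upper level sets of $x$. They are therefore nested, and there are at most $K$ of them.

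Every $x$ has a set with $\chi_I(x)=1$. Indeed, if $\chi_\emptyset(x)<1$, then $y_\emptyset>\lambda^{4K-1}$. The $K$ numbers $\max(\lambda^2,x_k)$ range from $y_\emptyset$ down to $\lambda^2$. In sorted order, two consecutive ones therefore have ratio at least $\lambda^4$.

*Step 4: rescaling above one gap.* Put $\mu_I=\mu$, except that $\mu_\emptyset=1$ in case (b). For a given $I$, write $\hat x=x_I/\mu+x_{I^c}$ and define
$$W_I(s,x)=\bar V(s,\hat x)+(\mu_I-1)\,\bar V(s_I,\hat x_I).$$
If $I$ is a cut at $x\in\Omega$, then
$$W_I(s,x)=\mu\,\bar V(s,x_I/\mu)+O(y_I). \tag{7}$$
When $\mu_I=\mu$, this follows from (5), the Lipschitz bound, and $\lambda^2\le y_I$. In the exceptional case, both $W_\emptyset$ and $\mu V(s,0)$ are $O(y_\emptyset)$, because $C\le\lambda$. For cuts $I\subset J$ at $x$, equation (7) gives
$$|W_I(s,x)-W_J(s,x)|=O(y_I). \tag{8}$$

We next show that, if $\chi_I(x)>0$ and $x,x\oplus v\in\Omega$, then
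$$W_I(s,x\oplus v)=\mathbb E\,V(s,\phi(\hat x)\oplus v)+(\mu_I-1)\bar V(s_I,\hat x_I)+O(K\|v\|/\lambda). \tag{9}$$
For $I=\emptyset$, this follows from (6). Otherwise, put $d=(x\oplus v)-x$. Since $\hat x\wedge B=x\wedge B$, we also have $\hat x\oplus v=\hat x+d$. Let $f=\bar V(s_I,\cdot)$ and $F(w)=V(s,w)-V(s_I,w_I)$. Then
$$\begin{aligned}
&W_I(s,x+d)-\bar V(s,\hat x+d)-(\mu-1)f(\hat x_I)\\
&\quad=\Big\{\mu\big[f(\hat x_I+d_I/\mu)-f(\hat x_I)\big]-\big[f(\hat x_I+d_I)-f(\hat x_I)\big]\Big\}\\
&\qquad+\Big\{\bar F(\hat x+d_I/\mu+d_{I^c})-\bar F(\hat x+d)\Big\}.
\end{aligned}$$
Each difference on the right is taken along a segment on which only the $I$-coordinates vary. They vary by at most $\ell\|v\|$, where $\ell=\max(1,1/\mu)$, and they exceed $B$ by at least $t=z_I/(2\mu)$. Hence
$$\ell/t\le2\lambda/z_I\le2/(\lambda^2y_I).$$
By the mean value theorem and (S2), the first brace is $O(K\|v\|\ell\lambda/t)$. By (5), $|F|=O(y_I)$ on the points being averaged, so (S1) bounds the second brace by $O(K\|v\|\ell\lambda y_I/t)$. Both are $O(K\|v\|/\lambda)$. Applying (6) to $\bar V(s,\hat x\oplus v)$ proves (9).

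Comparing (9) with the case $v=0$ gives
$$|W_I(s,x\oplus v)-W_I(s,x)|\le\big(L+O(K/\lambda)\big)\|v\|. \tag{10}$$

*Step 5: combining the gaps.* Let $\alpha$ be uniform on $[0,1)$, and let $I(x)$ be the smallest set with $\chi_I(x)>\alpha$. For $x$ and $x'=x\oplus v$ in $\Omega$, we claim that
$$\mathbb E_\alpha\big|W_{I(x')}(s,x')-W_{I(x)}(s,x')\big|=O(K\|v\|/\ln\lambda). \tag{11}$$
Both sets are cuts at $x'$. If they differ and $I$ is the smaller, then $\alpha$ lies between $\chi_I(x)$ and $\chi_I(x')$. This has probability $O(\|v\|/(y_I\ln\lambda))$. By (8), the difference in that event is $O(y_I)$. Summing over at most $K$ cuts proves (11).

Now define
$$G(s,x)=\frac1\lambda\sum_{I:\,\mu_I\ne1}(z_I-y_I)_+\,\psi_I(s),\qquad W(s,x)=\mathbb E_\alpha W_{I(x)}(s,x)+G(s,x).$$
At most $K$ terms of $G$ are nonzero at any point. Thus $G$ has Lipschitz constant $O(Kh/\lambda)$, which is $O(K/\ln\lambda)$ because $\lambda\ge h^2$.

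*Step 6: checking the certificate.* By (10), (11) and convexity of the ball $\Omega$, the function $W$ is $(L+\xi)$-Lipschitz.

Suppose $\chi_I(x)>0$. If $\mu_I\ne1$, then $G\ge\lambda^2y_I/2$, while $W_I\ge-O(y_I)$ by (7). If $\mu_I=1$, then $W_I\ge0$. Hence $W\ge0$. In case (b), extend $W$ to $\mathbb D$ with the same Lipschitz constant and take its positive part.

For (3), let $x\in Z_m$, with $\|x\|\le\lambda R/2$ in case (b). Every $J$ with $z_J>y_J$ has $m\in\mathcal M_J$. So, with $x$ held fixed, no term of $G$ increases in expectation under $m$. Fix $I$ with $\chi_I(x)>0$. There are two cases.

- *Either $\mu_I=1$ or $m$ is internal for $\mathcal M_I$.* The second term of (9) is then the same for the source and all successors. The point $\phi(\hat x)$ lies in $Z_m$. In case (b), it has norm at most $R$: for $I=\emptyset$ because $y_\emptyset<R$, and otherwise because $x_k/\lambda\le R$ and $y_I<z_I/\lambda^3$. Averaging (3) at $\phi(\hat x)$ and using (9) shows that $W_I$ satisfies (3) at $x$ with $\beta+O(K/\lambda)$.
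- *Otherwise,* (4), (7) and (10) show that $W_I$ violates (3) by at most $O(y_I)$. By (E2), the $I$-term of $G$ decreases in expectation by at least $\lambda^2y_I/2$, which outweighs this.

In both cases, $W_I+G$ satisfies (3) at $x$ with $\beta+O(K/\ln\lambda)$. Averaging over $\alpha$ and using (11) proves (3) for $W$.

Finally, $I(0)=\emptyset$. In case (b), $W(s,0)=V(s,0)$. In case (a), (5) gives
$$W(s,0)\le\lambda+\lambda^3R+\lambda^2R(h+1)\le3\lambda^3R.\qquad∎$$

### 5.3 THE CUT-OFF THEOREM

Each application of Lemma 1 changes the logarithm of the scale by a fixed factor, and its loss is inversely proportional to that logarithm. The losses therefore form a geometric series.

**Theorem 2.** There is an absolute constant $c'$ with the following property. For any evidence system, let $\beta\le1/2$, $\delta\in(0,1]$, and
$$C\ge(c'Bh^2)^{4K+4}\exp(c'K^3/\delta).$$

(a) If there is a $(1,\beta)$-certificate of infinite radius and any height, then there is a $(1,\beta+\delta)$-certificate of infinite radius and height $C$.

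(b) If there is a $(1,\beta)$-certificate of radius $C^{4K}$ and height $C$, then there is a $(1,\beta+\delta)$-certificate of infinite radius and height $C$.

*Proof.* (a) While the height bound $C_n$ exceeds $C$, apply Lemma 1(a) with $\lambda=C_n^{1/(4K+4)}$. The new height is at most $C_{n+1}=C_n^{1-1/(8K+8)}$, and the loss is $O(K^2/\ln C_n)$. Summing backwards from the last step bounds the total loss by $O(K^3/\ln C)$.

(b) Apply Lemma 1(b) with $\lambda_0=C$ and $\lambda_{n+1}=\lambda_n^{1+1/(8K)}$. This is possible because $\lambda_n^{4K+1}/2\ge\lambda_{n+1}^{4K}$. The total loss is $O(K^2/\ln C)$. The certificates have a common height, bounded Lipschitz constants, and radii tending to infinity. By the Arzelà-Ascoli theorem, a subsequence converges locally uniformly to a certificate of infinite radius.

In both cases, the total loss is at most $\delta/2$ when $c'$ is large. In particular, the hypotheses $L\le2$ and $\beta\le1$ hold throughout. We obtain a $(1+\delta/2,\beta+\delta/2)$-certificate. Since $r_m\le1$, dividing it by $1+\delta/2$ gives the claim. ∎

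To obtain a finite test, let $B$ and $1/\eta$ be integers. Two points lie in the same *cell* if rounding $x\wedge B$ down to multiples of $\eta$ gives the same result.

**Lemma 2.** Consider an evidence system with rational probabilities, computable rewards and evidence, and guards that are given unions of cells. For rational $\delta\in(0,1]$, one finite linear programme yields one of the following correct answers:

1. A $(1,\delta)$-certificate of infinite radius exists.
2. No $(1,0)$-certificate of infinite radius exists.

*Proof.* Refine the cells so that $\eta\le\delta/24$. Take an integer $C$ from Theorem 2 for precision $\delta/4$, and put $R=C^{4K}$. Approximate each reward and evidence vector on the $\eta$-grid, within $\eta$ in absolute value and in norm, respectively.

The variables are $V(s,x)\ge0$ for grid points $x\in\mathbb D$ with $\|x\|\le R+2$. Impose $V(s,0)\le C$ and the 1-Lipschitz inequalities for all pairs of grid points. At grid points with $\|x\|\le R$, impose (3) for the rounded data with $\beta=\delta/4+2\eta$.

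If a $(1,0)$-certificate of infinite radius exists, Theorem 2(a) supplies a feasible solution. So infeasibility implies answer 2.

Conversely, a feasible solution has a nonnegative 1-Lipschitz extension to $\mathbb D$. Rounding a point down to the grid preserves its cell and moves it by at most $\eta$. The extension is therefore a $(1,\delta/4+6\eta)$-certificate of radius $R$. Theorem 2(b) gives answer 1, with height $C$. ∎

## 6 VERIFYING TYPE SPACES

### 6.1 TERMINATION AND PAYOFF GUARANTEES

We can now test any guarantee of the form (2), with an arbitrarily small gap between acceptance and rejection.

**Theorem 3.** Under Assumptions 1 and 2, there is an algorithm that takes a game, a library, a rational function table $r$ with $|r|\le M$ and $M\ge1$, and rationals $\zeta\ge0$ and $\delta\in(0,1]$. It returns one of the following correct answers:

1. $r$ is $\zeta$-safe, and the supremum in (2) is at most $C+\|x^0\|$ for a stated $C$.
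2. $r+\delta$ is not $(\zeta+\delta)$-safe.

Both $C$ and the running time are at most $2^{\mathrm{poly}(N,M/\delta)}$, where $N$ is the input length.

*Proof.* Let $M'$ be an integer that bounds $M+1$ and the norms of all evidence vectors. We can take $M'\le M+\mathrm{poly}(N)$. When applying Section 5, we measure deficits, errors and rewards in units of $M'$, and so use precision $\delta/M'$.

By (1), we can choose cells on which every $E_s^{a_i}$ varies by at most $\delta/8$, with $B$ and $\log(1/\eta)$ polynomial in $N$ and $M/\delta$. For each cell, solve the discounted planning problem at a rational approximation of one of its posteriors. This gives estimates that are within $\delta/4$ of the true values throughout the cell. Admit an action if its estimate is within $\zeta+\delta/2$ of the largest. Every $\zeta$-optimal action is admitted, and every admitted action is $(\zeta+\delta)$-optimal.

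Create a move for each nonterminal $s$, action $a_i$, and $q\in\mathcal Q(s)$. Its guard is the set on which $a_i$ is admitted. Its outcomes $(a_j,s')$ have probabilities $q(a_j)T(s,a,s')$ and carry the evidence of $a_j$. Its reward is the expectation of $r+\delta$. Merge the terminal states into $\dagger$. Remove moves with empty guards, and then remove states that cannot be reached from $s^0$ through the remaining moves. Apply Lemma 2.

Suppose it gives answer 1, with certificate $V$. Consider a disturbed process with slack $\zeta$. We may assume that the expected total error before $\sigma$ is finite. Let $x^t$ denote the deficits before the error of step $t$. That error raises $V$ by at most $\|e^t\|$. By (3),
$$V(s^t,x^t)+\sum_{n<t}\big(r(s^n,a^n)-\|e^n\|\big),$$
stopped at $\sigma$, is a supermartingale. Since $V\ge0$, the supremum in (2) is at most $V(s^0,x^0)\le C+\|x^0\|$.

For the other answer, suppose that $r+\delta$ is $(\zeta+\delta)$-safe. Let $V(s,x)$ be the supremum in (2) for $r+\delta$, started at $(s,x)$ and restricted to admitted actions. Immediate stopping gives $V\ge0$. Changing the first error gives $V(s,x')\le V(s,x)+\|x-x'\|$. Playing one move and then continuing nearly optimally gives (3) with $\beta=0$.

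The value $V(s^0,x^0)$ is finite by assumption, and these two inequalities propagate finiteness to every remaining state and every $x$. Thus $V$ is a $(1,0)$-certificate of infinite radius. Answer 2 of Lemma 2 therefore implies answer 2 here.

Finally, $\ln h$ is polynomial in $N$. The programme has $|S|\,(R/\eta)^{O(K)}$ variables, and $\ln R$ is polynomial in $N$ and $M/\delta$. This gives the stated bounds. ∎

**Corollary 1.** Under Assumptions 1 and 2, the following hold for rational $\zeta\ge0$, $M,\Lambda\ge1$ and $\delta\in(0,1]$.

(a) One can compute $\hat\varepsilon$ with
$$\min\{\varepsilon^*(\zeta+\delta),M\}-2\delta\ \le\ \hat\varepsilon\ \le\ \varepsilon^*(\zeta).$$

(b) In a game without terminal states, one can compute $\hat g$ with $g^*(\zeta+\delta)-2\delta\le\hat g\le g^*(\zeta)$.

(c) A library has positive tolerance for some positive slack if and only if, for some $n$, Theorem 3 gives answer 1 on the input $r\equiv\zeta=\delta=1/n$.

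*Proof.* For (a), test the multiples of $\delta$ in $[0,M]$ and return the largest accepted value, or zero. The next multiple either exceeds $M$ or was rejected, which gives the lower bound.

For (b), argue in the same way with $g=-1,-1+\delta,\ldots$ up to 1, testing $(g-u)/\Lambda$ at precision $\delta/\Lambda$.

For (c), acceptance implies $\varepsilon^*(1/n)\ge1/n$. Conversely, positive tolerance at a positive slack makes $2/n$ a $(2/n)$-safe constant for large $n$, which excludes answer 2. ∎

The function $\varepsilon^*$ is nonincreasing. Hence, as $\delta\to0$, the estimates in (a) converge to $\min\{\varepsilon^*(\zeta),M\}$ at every $\zeta$ where it is right-continuous.

One accepted test covers a neighbourhood of libraries. Suppose $\varepsilon<\min\{\varepsilon^*(\zeta),1\}$ and $\zeta\ge2\varepsilon/(1-\gamma)^2$. Change the probabilities of the types by factors between $e^{-\varepsilon/2}$ and $e^{\varepsilon/2}$, possibly as a function of the history. This causes errors of at most $\varepsilon$ per step, and the argument for (1) shows that the resulting actions are $\zeta$-optimal. HBA therefore still finishes in bounded expected time.

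### 6.2 GUARANTEES WITHOUT DISTURBANCES

If the game is sufficiently random, chance alone can imitate the adversary's errors. We now consider the process without errors, with one true distribution per state. HBA chooses $a_i$ with probability proportional to $\exp(\nu E_s^{a_i}(x))$, for a rational $\nu>0$.

**Definition 6.** The game is *rich* for the library if, at every reachable nonterminal state, the evidence sums along closed walks of positive probability are dense in $\mathbb R^K/\mathbb R\mathbf 1$.

**Theorem 4.** Under Assumption 1, for this process in a rich game, the decay rate
$$\rho^*=-\limsup_{t\to\infty}\tfrac1t\ln\Pr(\tau>t)$$
can be computed to any precision.

*Proof.* Discard unreachable states and fix $\delta>0$. At state $s$, let $o$ range over the possible triples $(a_i,a_j,s_o)$ with $s_o$ nonterminal, and let $P_x(o)$ be their probabilities. These have a computable lower bound $p_0>0$, so $0\le\rho^*\le\ln(1/p_0)$. Using (1), choose $B$ and $\eta$ so that $\ln P_x(o)$ varies by at most $\delta$ within a cell and between points at distance at most $\eta$.

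Call $V\ge0$ a *$\rho$-potential* if
$$\rho+\ln\sum_oP_x(o)\,e^{V(s_o,x\oplus v_o)}\le V(s,x)\quad\text{for all }s,x .$$
Iterating this inequality gives $\Pr(\tau>t)\le e^{V(s^0,x^0)-\rho t}$. A finite $\rho$-potential therefore implies $\rho^*\ge\rho$.

Conversely, let $0\le\rho<\rho^*$. We construct a $(\rho-2\delta)$-potential with a computable Lipschitz constant. The function
$$V_0(s,x)=\ln\sum_{t\ge0}e^{\rho t}\Pr\nolimits_{s,x}(\tau>t)$$
is a $\rho$-potential with values in $[0,\infty]$, and it is finite at reachable configurations. Put
$$V_1(s,x)=\inf\{V_0(s,x'):\|x'-x\|<\eta\}.$$
This is an upper semicontinuous $(\rho-\delta)$-potential.

By richness and compactness, enumeration finds finitely many closed walks at each state whose evidence sums come within less than $\eta$ of every vector of norm at most $3\eta$. From any posterior, each of these walks has probability at least $e^{-D}$, for a computable $D$. Following one raises $V_0$ by at most $D$. Therefore
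$$V_1(s,y)\le V_1(s,x)+D\quad\text{whenever }\|x-y\|\le2\eta .$$
In particular, $V_1$ is finite everywhere.

Let $V_2(s,x)=\mathbb E\,V_1(s,x\oplus\eta U)$, with $U$ uniform on $[0,1]^K$. By convexity of log-sum-exp, this is a $(\rho-2\delta)$-potential. A shift $w$ of norm at most $\eta$ changes the averaging distribution by at most $K\|w\|/\eta$ in total variation. The function $V_1$ oscillates by at most $2D$ on the two supports. Hence $V_2$ is $L$-Lipschitz, with $L=2DK/\eta$.

It remains to express potentials as certificates. Let $Q$ range over distributions on the $k$ outcomes whose probabilities are multiples of $1/n$. For every function $F$,
$$0\le\ln\sum_oP(o)e^{F(o)}-\max_Q\sum_oQ(o)\Big(F(o)-\ln\frac{Q(o)}{P(o)}\Big)\le\frac{k\ln(n+1)}{n}.$$
The lower bound is Jensen's inequality. The upper bound follows by expanding the $n$-th power of the sum and grouping sequences by empirical distribution (Cover and Thomas, 2006, Chapter 11). Choose $n$ so that this bound is at most $\delta$.

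For each state, cell and $Q$, create a move guarded by that cell, with outcome distribution $Q$ and reward
$$\frac1L\Big(\rho-\sum_oQ(o)\ln\frac{Q(o)}{P(o)}\Big),$$
where $P=P_x$ for a fixed point $x$ of the cell. Apply Lemma 2 at precision $\delta/L$, after a change of units as in Theorem 3.

An $L$-Lipschitz $(\rho+\delta)$-potential, divided by $L$, is a $(1,0)$-certificate. So the test gives answer 1 whenever $\rho\ge0$ and $\rho+3\delta<\rho^*$. In the other direction, answer 1 yields a finite $(\rho-3\delta)$-potential, so that $\rho^*\ge\rho-3\delta$. Testing the multiples of $\delta$ up to $\lceil\ln(1/p_0)\rceil$ determines $\rho^*$ within $4\delta$. ∎

## 7 CONCLUSION

This paper asked whether a user can verify that best-response learning will succeed with a given library of inaccurate types. The exact optimality criterion is undecidable with three types. Guarantees that must survive errors in the likelihoods and in planning can be tested with an arbitrarily small gap, for any number of finite-state types with full support. The reason is the cut-off theorem: once small errors are allowed, very large log-odds produce no behaviour that is not already visible in an explicitly bounded range.

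Several questions remain. The linear programme is exponentially large, and we do not know the true complexity of the problem. Our proofs concern the product posterior and do not cover the sum or correlated posteriors, or types that assign probability zero to an action. Finally, because an adversary can replace the prior at a finite cost, safety is a property of all positive priors at once. A robust test for the probability of termination from one particular prior would require a finer analysis.
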